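# Polynomial Sample Complexity of a Diffusion-based Solver for Parameterized BBOs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model can learn to solve a whole family of black-box optimization (BBO) problems by being retrained on reweighted samples of itself. For the D-IMPL algorithm of Hu and Li, the known guarantee asks for order $\alpha^{-6d}\delta^{-6}$ samples to place mass $1-\delta$ on the $\alpha$-optimal points of each instance in dimension $d$. We show that, under the growth condition on which that guarantee rests, it suffices to use a number of samples polynomial in $d$, $1/\alpha$, $\log(1/\delta)$ and the constants of the hypothesis class. The number of denoising steps also becomes polynomial, and at polynomial cost the learned policy covers the entire minimizer set. The proof measures learning errors on the scale $\sqrt{\log(1/\text{probability})}$, on which they add up across iterations without being amplified. Without the growth condition, we prove a guarantee on average over instances. Its cost is linear in $1/(p\delta)$, where $p$ is the initial mass of the near-optimal set, and a lower bound shows that this dependence is optimal up to logarithms.

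## I. Introduction

Diffusion models [2] represent multi-modal distributions well and are easy to condition on side information. This makes them natural solvers for a parameterized family of problems $\min_x f(x;\xi)$: a single conditional model can propose near-optimal points for every parameter $\xi$, with no further evaluations of $f$.

Hu and Li [1] realize this idea in D-IMPL. Each of its $H$ iterations draws points from the current model, weights them by $e^{-\lambda f}$, and fits a new denoising diffusion probabilistic model (DDPM). Their main theorem concludes that the final model returns an $\alpha$-optimal point with probability above $1-\delta$, for every $\xi$. It requires
$$H>\frac{2}{\lambda\alpha}\Big(d\log\frac2\alpha+\log\frac{2}{C_0\delta}\Big),\qquad \varepsilon_h<\frac{C_0\alpha^d\delta}{8H}e^{-\lambda\alpha(H-h)},$$
and about $\varepsilon_h^{-2}$ samples and denoising steps in iteration $h$. Here $C_0$ is a volume constant. When $\lambda\alpha\le1$, the first iteration alone costs $\Omega((C_0\alpha^d\delta)^{-6})$.

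An exponential cost is unavoidable if the updates are only known to be accurate in total variation. The near-optimal set starts with exponentially small mass. An additive error of that size can erase it, and no later reweighting brings it back. However, a DDPM whose score error is *uniformly* small cannot erase rare events, and the growth condition used in [1] provides such a uniform bound. We build our analysis on this observation and obtain three results for the same algorithm.

- **Polynomial sample complexity.** Under the growth condition, the conclusion of [1] holds with polynomially many samples and denoising steps, and with the same order of iterations (Theorem 3).
- **Coverage of all minimizers.** Also at polynomial cost, a small neighborhood of each minimizer receives nearly its full Gibbs mass (Corollary 1). In [1], coverage is supported by experiments only.
- **The optimal rate without the growth condition.** On average over $\xi$, the cost is linear in $1/(p\delta)$ (Theorem 4), and no algorithm can do better in general (Theorem 5).

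| Result | Growth condition | Guarantee | Samples | Denoising steps |
|---|---|---|---|---|
| [1] | yes | every $\xi$ | $\Omega((C_0\alpha^d\delta)^{-6})$ in iteration 1 | same order |
| **Theorem 3** | yes | every $\xi$ | $\widetilde O(dM/(\lambda\alpha)^2)$ per iteration | polynomial |
| **Theorem 4** | no | average | $\widetilde O(dH^4M^2/(p\delta))$ per iteration | polynomial |
| **Theorem 5** | no | average | $\Omega(1/(p\delta))$ in total are necessary | n/a |

*Table I. Guarantees for $\lambda\alpha\le 1$, with $M=\log(e/\min\{p,\delta\})$. The constants of the hypothesis class and the range of the weights are suppressed. In the notation of [1], $p=C_0(\alpha/2)^d$.*

Section II sets up the problem. Section III recalls the algorithm and bounds the propagation of errors. Sections IV and V give the upper and lower bounds. All proofs are in the Appendix.

### A. Related Work

Diffusion-based BBO for a single objective and offline data is studied in [3], [4]. The sample complexity of fitting one diffusion model under a Polyak–Łojasiewicz (PL) condition is studied in [5], on which [1] builds. Recent analyses of iterated tilting for discrete models propagate errors in total variation [6], [7], and the bound of [6] has a prefactor exponential in the total tilt. The bounds of [8] for a single tilt also grow exponentially with its strength. The work closest to ours is [1].

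Several of our tools are known. Uniform score errors give $\chi^2$ and Rényi guarantees in [9], [10], and [11] analyzes DDPM in Rényi divergence. Discarding the paths on which the score error is large is an idea of [9], [12]. Our sampling lemma combines these ideas in the form we need, and we prove it in full. The passage from Rényi bounds to probabilities of rare events comes from differential privacy [13], [14], as does the device of stopping when a divergence budget is spent [15]. Our regression bound is a standard localization argument [16]. The lower bound adapts the construction of [17]; see [18] for the related problem of classification with bandit feedback. What is new here is the propagation of errors through repeated tilting (Theorems 1 and 2) and the resulting guarantees for D-IMPL.

## II. Settings

We consider the problems $\min_{x\in\mathcal X(\xi)}f(x;\xi)$, where $x\in\mathbb R^d$ and $\xi\in\varXi$. The constraint sets are known, and $f$ is available through value queries. Training parameters are drawn from a distribution $\rho$. All maps are taken to be measurable.

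**Assumption 1 (Compact Constraint Set).** Each $\mathcal X(\xi)$ is compact, has positive volume, and lies in $\mathbb B(0,R)$, where $R\ge1$.

**Assumption 2 (Lipschitz Objective Function).** Each $f(\cdot;\xi)$ is $G$-Lipschitz and nonnegative on $\mathcal X(\xi)$.

For a family that is bounded below, nonnegativity is a normalization, since adding a constant to $f$ does not change the algorithm.

### A. Minimization Policies

Write $f^\star(\xi)$ for the optimal value and $L_\alpha(\xi):=\{x\in\mathcal X(\xi):f(x;\xi)\le f^\star(\xi)+\alpha\}$. A policy assigns to each $\xi$ a distribution $\pi(\cdot|\xi)$ on $\mathcal X(\xi)$. Given $\alpha>0$ and $\delta\in(0,1)$, the goal of [1] is
$$\pi(L_\alpha(\xi)\,|\,\xi)>1-\delta,\qquad\forall\xi\in\varXi.\tag{1}$$

Let $\pi_0(\cdot|\xi)$ be uniform on $\mathcal X(\xi)$. Fix $p>0$ such that $\pi_0(L_{\alpha/2}(\xi)|\xi)\ge p$ for all $\xi$, and put
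$$M:=\log\frac{e}{\min\{p,\delta\}}.$$
The value $p=C_0(\alpha/2)^d$ of [1] is valid when a ball of radius $\alpha/(2G)$ around a minimizer is feasible. For convex constraint sets, shrinking the set toward a minimizer gives $p=\min\{1,\alpha/(4GR)\}^d$, and hence $M\le1+d\log(1+4GR/\alpha)+\log(1/\delta)$.

### B. Auxiliary Definitions

We write $P\varphi:=\int\varphi\,dP$.

**Definition 1 (Tail Distance).** For a depth $D>0$, let $\psi_D(u):=\sqrt{\min\{\log(1/u),D\}}$ on $[0,1]$. For distributions $P$ and $Q$, set
$$\tau_D(P,Q):=\sup_{0\le\varphi\le1}\big|\psi_D(P\varphi)-\psi_D(Q\varphi)\big|.$$

By definition, $\tau_D$ satisfies the triangle inequality, is nondecreasing in $D$, and does not increase when the same map is applied to $P$ and $Q$. Moreover, for $0\le\varphi\le1$,
$$\big|\psi_D^2(P\varphi)-\psi_D^2(Q\varphi)\big|\le2\sqrt D\,\tau_D(P,Q),\tag{2}$$
$$\tau_D(P,Q)\le\sqrt{e^D\,d_{\rm TV}(P,Q)}.\tag{3}$$
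Inequality (2) holds because $\psi_D\le\sqrt D$. Inequality (3) holds because $\psi_D^2$ is $e^D$-Lipschitz and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

### C. Denoising Diffusion Probabilistic Models (DDPM)

We divide the usual DDPM state $z_k$ by $\sqrt{\bar\alpha_k}$, call the result $y_k$, and write $v_k:=1/\bar\alpha_k-1$. The forward process of a target $\nu$ then draws $x\sim\nu$ and adds independent Gaussian increments, so that $y_k-x\sim\mathcal N(0,v_kI)$ for $k=0,\dots,K$. The exact noise predictor is
$$s_k^\star(y):=\big(y-\mathbb E[x\mid y_k=y]\big)/\sqrt{v_k}.$$

We use the grid $v_k=v_0(1+\gamma)^k$. Given predictors $s_1,\dots,s_K$, the sampler of [2] with the posterior variance reads
$$y_K\sim\mathcal N(0,(1+v_K)I),\qquad y_{k-1}=y_k+\varsigma_k\big(w_k-\sqrt\gamma\,s_k(y_k)\big),\qquad\varsigma_k^2:=\frac{\gamma v_{k-1}^2}{v_k},\tag{4}$$
with independent $w_k\sim\mathcal N(0,I)$. To make the output feasible, a point left open in [1], we return $\Pi(y_0)$, a nearest point of $\mathcal X(\xi)$ to $y_0$.

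For $\eta\in(0,1]$, $r>0$ and $D\ge1$, the **$(\eta,r,D)$-schedule** is
$$v_0:=\frac{\min\{1,r^2\}}{8d+16D+32\log(1/\eta)},\qquad\gamma:=\frac{\eta^2v_0^2}{16R^4},\qquad K:=\min\{k:v_k\ge\bar v\},\tag{5}$$
where $\bar v:=64R^2(d+D)/\eta^2$. Its length $T:=\gamma K$ is at most $1+2\log(\bar v/v_0)$. Thus $T$ is logarithmic, and $K$ is polynomial, in $d,D,R,1/\eta,1/r$.

## III. Algorithm Design

### A. Iterative Minimization Policy Learning (IMPL)

Fix $\lambda>0$. The IMPL scheme of [1] starts at $\pi_0$ and, for $h\in[H]$, learns an approximation $\pi_h$ of
$$\nu_h(dx|\xi):=\frac{e^{-\lambda f(x;\xi)}\,\pi_{h-1}(dx|\xi)}{Z_h(\xi)},$$
where $Z_h(\xi)$ is the normalizer. Exact updates would end at the Gibbs policy $\pi^\star\propto e^{-\varLambda f}\pi_0$, with $\varLambda:=\lambda H$. We measure the quality of an update as follows.

**Definition 2 (Accurate Update).** Update $h$ is $(\varepsilon_h,r,D)$-accurate at $\xi$ if some distribution $\nu_h'$ on $\mathcal X(\xi)$ has both of these properties:

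1. $\nu_h'$ and $\nu_h(\cdot|\xi)$ can be coupled within distance $r$ almost surely;
2. $\tau_D(\pi_h(\cdot|\xi),\nu_h')\le\varepsilon_h$.

**Theorem 1 (Concentration of IMPL).** *Under Assumptions 1 and 2, fix $\xi$ and $0<S\le\sqrt M/4$. Let*
$$H\ge\frac{13M}{\lambda\alpha},\qquad r\le\frac{\alpha}{4GH},\qquad D=(\sqrt M+S)^2.$$
*If each update $h$ is $(\varepsilon_h,r,D)$-accurate at $\xi$ and $\sum_h\varepsilon_h\le S$, then $\pi_H(L_\alpha(\xi)|\xi)>1-\delta$.*

*Proof.* See Appendix B. ∎

Only the plain sum of the errors matters, so each iteration may make an error of $\sqrt M/(4H)$. The same sum controls the mass of individual modes. For a closed set $E$, write $E^t:=\{x:\operatorname{dist}(x,E)\le t\}$.

**Theorem 2 (Coverage of IMPL).** *Under Assumptions 1 and 2, fix $\xi$ and any $H,r,D$. Suppose each update $h$ is $(\varepsilon_h,r,D)$-accurate at $\xi$, and put $\iota:=\lambda GrH^2+4\sqrt D\sum_h\varepsilon_h$. Then*
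$$\pi_H(E^{Hr}|\xi)\ge e^{-\iota}\,\pi^\star(E|\xi)\tag{6}$$
*for every closed $E\subseteq\mathcal X(\xi)$ such that*
$$\int_Ee^{-\varLambda(f(x;\xi)-f^\star(\xi))}\,\pi_0(dx|\xi)>e^{\iota/2-D}.\tag{7}$$

*Proof.* See Appendix C. ∎

### B. D-IMPL: IMPL Implemented by DDPM

We state the algorithm of [1] in terms of noise predictors. The hypothesis class $\mathscr F_{h,k}$ may be fixed in advance, as in [1], or may depend on earlier iterations.

> **Algorithm 1 (D-IMPL [1]).** For $h=1,\dots,H$:
>
> 1. Draw $N$ independent triples $\xi_i\sim\rho$, $x_i\sim\pi_{h-1}(\cdot|\xi_i)$, $\omega_i\sim\mathcal N(0,I)$, and query $f(x_i;\xi_i)$.
> 2. For each $k\in[K]$, let $\hat s_{h,k}\in\mathscr F_{h,k}$ minimize $\sum_ie^{-\lambda f(x_i;\xi_i)}\|s(x_i+\sqrt{v_k}\,\omega_i;\xi_i)-\omega_i\|^2$.
> 3. Let $\pi_h(\cdot|\xi)$ be the law of $\Pi(y_0)$ under (4) with the predictors $\hat s_{h,k}(\cdot;\xi)$.

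Let $s^\star_{h,k}(\cdot;\xi)$ be the exact predictors of $\nu_h(\cdot|\xi)$. Let $\mathbb P_{h,\xi}$ and $\mathbb E_{h,\xi}$ refer to its forward process, with the training data held fixed. The accumulated prediction error along a path is
$$\mathcal A_h:=\gamma\sum_{k=1}^K\big\|(\hat s_{h,k}-s^\star_{h,k})(y_k;\xi)\big\|^2.$$

**Lemma 1 (Accuracy of a DDPM Update).** *Under Assumption 1, run Algorithm 1 with the $(\eta,r,D)$-schedule. For every $h$, $\xi$ and $0<D'\le D$, update $h$ is $(\varepsilon_h,r,D')$-accurate at $\xi$ with*
$$\varepsilon_h=10\eta+\sqrt{e^{D'}\,\mathbb P_{h,\xi}(\mathcal A_h>\eta^2)}.$$

*Proof.* See Appendix D. ∎

## IV. Theoretical Analysis

The population loss of step 2, up to scaling by $N$ and an additive constant, is
$$\mathcal L_{h,k}(s):=\mathbb E_{\xi\sim\rho}\Big[Z_h(\xi)\,\mathbb E_{h,\xi}\big\|(s-s^\star_{h,k})(y_k;\xi)\big\|^2\Big].$$
As in [1], we take empirical and population minimizers to exist. Let $\tilde s_{h,k}$ minimize $\mathcal L_{h,k}$ over $\mathscr F_{h,k}$. We write $\|s\|_\infty:=\sup_{y,\xi}\|s(y;\xi)\|$. Each assumption below is meant to hold for all $h$ and $k$, almost surely along the run.

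**Assumption 3 (Hypothesis Class).**

1. *Approximate:* $\mathcal L_{h,k}(\tilde s_{h,k})\le\varepsilon_{\mathscr F}$.
2. *Bounded:* $\|s\|_\infty\le C_{\mathscr F}$ for all $s\in\mathscr F_{h,k}$.
3. *Finite capacity:* for some $d_{\mathscr F}\ge1$ and $A_{\mathscr F}\ge e$, and every $\epsilon\in(0,1]$, the class contains an $\epsilon$-net in $\|\cdot\|_\infty$ of size at most $(A_{\mathscr F}/\epsilon)^{d_{\mathscr F}}$.

The next two assumptions are needed only for guarantees at every $\xi$.

**Assumption 4 (Approximation at Each Parameter).** For some $j\ge1$ and all $\xi$,
$$\Big(\mathbb E_{h,\xi}\big\|(\tilde s_{h,k}-s^\star_{h,k})(y_k;\xi)\big\|^{2j}\Big)^{1/j}\le\varepsilon_{\mathscr F}.$$

**Assumption 5 (Growth).** For some $\kappa\ge1$ and all $s\in\mathscr F_{h,k}$,
$$\|s-\tilde s_{h,k}\|_\infty^2\le\kappa\big(\mathcal L_{h,k}(s)-\mathcal L_{h,k}(\tilde s_{h,k})\big).$$

**Remark 1 (Relation to the hypotheses of [1]).** A score is turned into a noise predictor by the factor $-\sqrt{1-\bar\alpha_k}$, which preserves the bounds assumed in [1]. The PL condition enters that paper only through quadratic growth, $\mathcal L(\theta)-\mathcal L(\tilde\theta)\ge\frac\mu2\|\theta-\tilde\theta\|^2$. Together with its $K_\varTheta$-Lipschitz parameterization, this gives Assumption 5 with $\kappa=\max\{1,2K_\varTheta^2/\mu\}$. The same parameterization gives finite capacity with $d_{\mathscr F}=\dim\varTheta$ and $A_{\mathscr F}=e+2K_\varTheta\sup_{\theta\in\varTheta}\|\theta\|$.

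We make explicit three points that the statement in [1] omits.

- Its proof applies the approximation bound at each fixed $\xi$. This is Assumption 4 with $j=1$.
- Its proof ends with a total variation error $\widetilde O(\varepsilon+\varepsilon_{\mathscr F})$, so it needs $\varepsilon_{\mathscr F}$ below the thresholds $\varepsilon_h$.
- Its bound has no capacity term, because a Rademacher bound for fixed classes is applied to a data-dependent pair of predictors. We avoid that step and pay the factor $d_{\mathscr F}$.

The class enters our sample sizes through
$$\mathcal C_N:=\Big(C_{\mathscr F}+\sqrt d+2\sqrt{\log\tfrac{2NHK}{\delta_{\rm tr}}}\Big)^2\Big(d_{\mathscr F}\log(A_{\mathscr F}N)+\log\tfrac{2HK}{\delta_{\rm tr}}\Big),$$
where $\delta_{\rm tr}\in(0,1)$ is the allowed probability that training fails. Up to logarithms, $\mathcal C_N$ equals $d_{\mathscr F}(C_{\mathscr F}^2+d)$.

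**Theorem 3 (Sample Complexity of D-IMPL).** *Under Assumptions 1–5, run Algorithm 1 for $H\ge13M/(\lambda\alpha)$ iterations, using the $(\eta,r,D)$-schedule with*
$$\eta=\min\Big\{1,\frac{\sqrt M}{44H}\Big\},\qquad r=\frac{\alpha}{4GH},\qquad D=\frac{25M}{16}.$$
*Suppose that*
$$\varepsilon_{\mathscr F}\le\frac{\eta^2}{4T}\big(\eta^2e^{-D}\big)^{1/j},\qquad N\ge\frac{1296\,\kappa^2\,T\,\mathcal C_N}{\eta^2}.\tag{8}$$
*Then $\pi_H$ satisfies (1) with probability at least $1-\delta_{\rm tr}$. In particular, for $\lambda\alpha\le1$ and $H=\lceil13M/(\lambda\alpha)\rceil$, it suffices to take*
$$N=\widetilde O\left(\frac{\kappa^2\,d_{\mathscr F}\,(C_{\mathscr F}^2+d)}{(\lambda\alpha)^2}\,\log\frac e{p\delta}\right).$$

*Proof.* See Appendix E. ∎

The demand on the approximation error also weakens. For $j=1$, condition (8) asks for $\varepsilon_{\mathscr F}\lesssim\min\{p,\delta\}^{25/16}$, up to polynomial factors. For $\lambda\alpha\le1$, the proof in [1] needs $\varepsilon_{\mathscr F}\lesssim(C_0\alpha^d\delta)^3$. For $j\ge D+2\log(1/\eta)$, the inverse-polynomial error $\varepsilon_{\mathscr F}\le\eta^2/(4eT)$ is enough.

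**Corollary 1 (Coverage of D-IMPL).** *Under Assumptions 1–5, fix $H\ge1$, $D\ge1$ and $\iota\in(0,1]$. Use the schedule with $\eta=\iota/(88H\sqrt D)$ and $r=\iota/(2\lambda GH^2)$, and suppose (8) holds. With probability at least $1-\delta_{\rm tr}$, inequality (6) holds for all $\xi$ and all closed $E\subseteq\mathcal X(\xi)$ satisfying (7).*

*Proof.* See Appendix E. ∎

For convex constraint sets, take $D=2+d\log(1+2\varLambda GR)$. Let $x^\star$ be any minimizer and $E=\mathcal X(\xi)\cap\mathbb B(x^\star,1/(\varLambda G))$. The integral in (7) is at least $e^{-1}(1+2\varLambda GR)^{-d}=e^{1-D}$. Thus (6) holds around every minimizer of every instance simultaneously.

We now remove Assumptions 4 and 5. Nothing then links the training data to parameters that $\rho$ rarely produces, so the guarantee is an average over $\rho$.

**Theorem 4 (Sample Complexity without Growth).** *Under Assumptions 1–3, suppose $f\le\bar f$ on the feasible sets. Run Algorithm 1 for $H\ge13M/(\lambda\alpha)$ iterations with $\eta=1/(44H\sqrt M)$, $r=\alpha/(4GH)$ and $D=M+1$. Suppose that*
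$$\varepsilon_{\mathscr F}\le\varepsilon^\star:=\frac{p\,\delta\,\eta^4e^{-\lambda\bar f}}{510\,T},\qquad N\ge\frac{\mathcal C_N}{\varepsilon^\star}.$$
*Then, with probability at least $1-\delta_{\rm tr}$,*
$$\mathbb E_{\xi\sim\rho}\big[\pi_H(L_\alpha(\xi)|\xi)\big]\ge1-2\delta.\tag{9}$$
*In particular, $N=\widetilde O\big(e^{\lambda\bar f}H^4M^2d_{\mathscr F}(C_{\mathscr F}^2+d)/(p\delta)\big)$ suffices.*

*Proof.* See Appendix E. ∎

## V. Lower Bound

Call an algorithm a *learner* if it receives independent parameters from $\rho$, makes one adaptively chosen query at each, and outputs a policy. Algorithm 1 is a learner with $HN$ samples.

**Theorem 5 (Optimality without Growth).** *Let $d,n\ge1$ and $b\ge2$ be integers with $m:=b^d\ge4$. Let $\alpha>0$ and $0<\delta\le1/8$. There are a distribution $\rho$ and a set $\mathcal G$ of objectives satisfying Assumptions 1 and 2, with $G=8db\alpha$, $\bar f=2\alpha$ and $p=1/(2m)$, such that:*

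1. *Every learner with at most $n/(128p\delta)$ samples violates (9) with probability at least $1/2$ for some $f\in\mathcal G$.*
2. *For $\lambda=1/\alpha$ and $H=\lceil13M\rceil$, there are classes $\mathscr F_{h,k}$, built from $\mathcal G$ and $\pi_{h-1}$, that meet the hypotheses of Theorem 4 with $d_{\mathscr F}=n$ for every $f\in\mathcal G$. With them, D-IMPL achieves (9), with probability at least $1-\delta_{\rm tr}$, from $\frac{n}{p\delta}\operatorname{polylog}\frac{n}{p\delta\delta_{\rm tr}}$ samples in total.*

*Proof.* See Appendix F. ∎

The rate $d_{\mathscr F}/(p\delta)$ in Theorem 4 is therefore optimal up to logarithms. These classes also satisfy Assumption 4 with $j=1$. Taking $n=1$ and $b=2$ shows that Assumption 5 cannot be dropped from Theorem 3, since $\Omega(2^d/\delta)$ samples may then be needed.

## VI. Conclusion

Under the growth condition, the exponential sample size in the analysis of D-IMPL is not needed. Polynomially many samples give both concentration on the near-optimal set and coverage of all minimizers. Without that condition, the optimal dependence on the capacity, the initial mass and the error level is $d_{\mathscr F}/(p\delta)$, up to logarithms.

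Two questions remain. Like [1], we treat the constants of the hypothesis class as given, and we do not bound $\kappa$ for specific neural networks. We also do not claim that the powers of $H$ in our bounds are optimal.

## References

[1] Y. Hu and N. Li, "D-IMPL: A diffusion-based solver for parameterized BBOs," arXiv:2609.22752, 2026.

[2] J. Ho, A. Jain, and P. Abbeel, "Denoising diffusion probabilistic models," NeurIPS, 2020.

[3] S. Krishnamoorthy, S. M. Mashkaria, and A. Grover, "Diffusion models for black-box optimization," ICML, 2023.

[4] Z. Li et al., "Diffusion model for data-driven black-box optimization," arXiv:2403.13219, 2024.

[5] M. Gaur, P. Trivedi, S. Kunapuli, A. S. Bedi, and V. Aggarwal, "Improved sample complexity for diffusion model training without empirical risk minimizer access," TMLR, 2026.

[6] J. Chemaou et al., "Iterative value-guided tilting for fine-tuning discrete diffusion models," arXiv:2612.17203, 2026.

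[7] Y. Qian, Y. Ouyang, Z. Wan, and H. Zha, "Iterative exact discrete guidance for energy-based sampling," arXiv:2609.37043, 2026.

[8] H. Mandal et al., "Generating DDPM-based samples from tilted distributions," arXiv:2604.03015, 2026.

[9] H. Lee, J. Lu, and Y. Tan, "Convergence for score-based generative modeling with polynomial complexity," arXiv:2206.06227, 2022.

[10] K. Y. Yang and A. Wibisono, "Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models," arXiv:2211.01512, 2022.

[11] W. Liu et al., "Convergence of denoising diffusion probabilistic models: A Rényi divergence perspective," arXiv:2610.24984, 2026.

[12] S. Gupta, A. Parulekar, E. Price, and Z. Xun, "Improved sample complexity bounds for diffusion model training," NeurIPS, 2024.

[13] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

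[14] I. Mironov, "Rényi differential privacy," IEEE CSF, 2017.

[15] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," NeurIPS, 2021.

[16] P. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Annals of Statistics*, 2005.

[17] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, "A general lower bound on the number of examples needed for learning," *Information and Computation*, 1989.

[18] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri, "PAC learning with bandit feedback: Sharp sample complexity in the realizable setting," arXiv:2605.25678, 2026.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

## Appendix

### A. Notations and Standard Inequalities

The symbol $\widetilde O$ hides powers of the logarithms of its argument and of $H,G,R,A_{\mathscr F},1/\alpha,1/\delta_{\rm tr}$. We use three facts from [19].

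- *Gaussian norm.* If $\omega\sim\mathcal N(0,I_d)$ and $t\ge0$, then $\mathbb P(\|\omega\|>\sqrt d+t)\le e^{-t^2/2}$.
- *Hoeffding's lemma.* If $\mathbb EX=0$ and $|X|\le c$, then $\mathbb Ee^X\le e^{c^2/2}$.
- *Bernstein's inequality.* Let $X_1,\dots,X_N$ be i.i.d. with variance at most $\sigma^2$ and $|X_i-\mathbb EX_i|\le c$. With probability at least $1-e^{-\ell}$, we have $\mathbb EX_1-\frac1N\sum_iX_i\le\sigma\sqrt{2\ell/N}+2c\ell/(3N)$.

### B. Proof of Theorem 1: Concentration of the Iterative Update

We follow one good set and one bad set through the iterations. Drop $\xi$ from the notation and subtract $f^\star$ from $f$, which leaves every $\nu_h$ unchanged. Define
$$A_h:=\{f\le\alpha/2+hGr\},\qquad B_h:=\{f>3\alpha/4+hGr\},$$
and let
$$a_h:=-\log\pi_h(A_h),\quad b_h:=-\log\pi_h(B_h),\quad a_h':=-\log\nu_h'(A_h),\quad b_h':=-\log\nu_h'(B_h).$$
Since $HGr\le\alpha/4$, the set $B_H$ contains $\mathcal X\setminus L_\alpha$. As $e^{-M}<\delta$, it suffices to prove $b_H\ge M$.

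**Step 1: The effect of one tilt.** The weight $e^{-\lambda f}$ is larger on a sublevel set than on its complement. Hence tilting does not decrease the mass of $A_{h-1}$ and does not increase that of $B_{h-1}$. Moreover, every weight on $A_{h-1}$ is at least $e^{\lambda\alpha/4}$ times every weight on $B_{h-1}$. The coupling in Definition 2 gives $\nu_h'(A_h)\ge\nu_h(A_{h-1})$ and $\nu_h'(B_h)\le\nu_h(B_{h-1})$. Therefore, whenever $a_{h-1}<\infty$,
$$a_h'\le a_{h-1},\qquad b_h'\ge b_{h-1},\qquad b_h'-a_h'\ge b_{h-1}-a_{h-1}+\lambda\alpha/4.\tag{10}$$

**Step 2: The good set survives.** We have $a_0\le\log(1/p)<M$. Accuracy and (10) give $\min\{\sqrt{a_h},\sqrt D\}\le\sqrt{a_{h-1}}+\varepsilon_h$. By induction,
$$\sqrt{a_h}\le\sqrt{a_0}+\textstyle\sum_{i\le h}\varepsilon_i<\sqrt M+S=\sqrt D.$$
So all $a_h$ and $a_h'$ are less than $D$.

**Step 3: The bad set vanishes.** Suppose first that $\max\{b_h,b_h'\}\ge D$ for some $h\in[H]$. Then $\psi_D(\pi_h(B_h))\ge\sqrt D-\varepsilon_h$. For $i>h$, accuracy and $b_i'\ge b_{i-1}$ give
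$$\psi_D(\pi_i(B_i))\ge\psi_D(\pi_{i-1}(B_{i-1}))-\varepsilon_i.$$
Thus $\sqrt{b_H}\ge\sqrt D-S=\sqrt M$.

Otherwise all four sequences stay below $D$. By (2), both $|a_h-a_h'|$ and $|b_h-b_h'|$ are at most $2\sqrt D\varepsilon_h$. Summing the last inequality of (10) yields
$$b_H\ge b_H-a_H\ge-a_0+\frac{H\lambda\alpha}{4}-4S\sqrt D\ge-M+\frac{13M}{4}-\frac{5M}{4}=M.\qquad∎$$

### C. Proof of Theorem 2: Coverage of the Iterative Update

Again drop $\xi$. Put $g:=e^{-\lambda(f-f^\star)}\in(0,1]$ and $c_h:=-\log\pi_{h-1}g\ge0$. Define
$$u_h:=-\log\pi_h\big(g^{H-h}\mathbf 1_{E^{hr}}\big),\qquad w_h:=-\log\pi_h\big(g^{H-h}\big),$$
and define $u_h',w_h'$ in the same way with $\nu_h'$ in place of $\pi_h$. Then $w_h\le u_h$ and $w_h'\le u_h'$. At the two ends,
$$u_0-w_0=-\log\pi^\star(E),\qquad u_H-w_H=-\log\pi_H(E^{Hr}).$$

**Step 1: The effect of one tilt.** We have $\nu_h\varphi=e^{c_h}\pi_{h-1}(g\varphi)$. Moving a point by at most $r$ changes $\log g^{H-h}$ by at most $\theta_h:=\lambda Gr(H-h)$, and takes $E^{(h-1)r}$ into $E^{hr}$. Hence
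$$u_h'\le u_{h-1}-c_h+\theta_h,\qquad w_h'\ge w_{h-1}-c_h-\theta_h.\tag{11}$$

**Step 2: No truncation occurs.** By (2), $\min\{u_h,D\}\le u_h'+2\sqrt D\varepsilon_h$. Also $\sum_h(\theta_h+2\sqrt D\varepsilon_h)\le\iota/2$, while (7) says $u_0+\iota/2<D$. Using (11) and $c_h\ge0$, induction gives
$$\max\{u_h,u_h'\}\le u_0+\textstyle\sum_{i\le h}(\theta_i+2\sqrt D\varepsilon_i)<D.$$
The same bound holds for $w_h$ and $w_h'$.

**Step 3: Telescoping.** Now (2) bounds both $|u_h-u_h'|$ and $|w_h-w_h'|$ by $2\sqrt D\varepsilon_h$. The term $c_h$ cancels when the two inequalities in (11) are subtracted, so
$$u_h-w_h\le u_{h-1}-w_{h-1}+2\theta_h+4\sqrt D\varepsilon_h.$$
Summing over $h$ gives $u_H-w_H\le u_0-w_0+\iota$, which is (6). ∎

### D. Proof of Lemma 1: Accuracy of a DDPM Update

We first convert moments of a likelihood ratio into a tail distance. We then bound these moments for one denoising step, and finally for a whole path.

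**Lemma 2 (Moments Control the Tail Distance).** *Let $P$ and $Q$ be equivalent distributions with $\varrho=dP/dQ$, and let $\sigma>0$. Suppose $\mathbb E_Q\varrho^t\le e^{q^2\sigma^2}$ for all integers $2\le q\le1+\sqrt D/\sigma$ and $t\in\{q,1-q\}$. Then $\tau_D(P,Q)\le3\sigma$.*

*Proof.* Since $\mathbb E_Q\varrho^{1-q}=\mathbb E_P(dQ/dP)^q$, the hypothesis is symmetric in $P$ and $Q$. It therefore suffices to show $\psi_D(P\varphi)\ge a-3\sigma$, where $0\le\varphi\le1$ and $a:=\psi_D(Q\varphi)$. We may assume $a>3\sigma$. Take $q=\lceil a/\sigma\rceil$. Hölder's inequality gives $P\varphi\le e^{q\sigma^2}(Q\varphi)^{1-1/q}$. Thus
$$-\log P\varphi\ge a^2-a^2/q-q\sigma^2\ge a^2-2a\sigma-\sigma^2\ge(a-3\sigma)^2.\qquad∎$$

**Lemma 3 (One Denoising Step).** *Let $w\sim\mathcal N(0,I)$, let $m$ be a fixed vector, and let $U$ be independent of $w$ with $\mathbb EU=0$ and $\|U\|\le b$. Let $\varrho$ be the density of $w+m+U$ relative to that of $w$. If $q\ge2$ is an integer with $8qb^2\le1$, then*
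$$\mathbb E\varrho(w)^t\le\exp\big(q^2(\|m\|^2+2b^4)\big),\qquad t\in\{q,1-q\}.$$

*Proof.* Let $\varrho_0(w):=\mathbb E_U\exp(\langle U,w\rangle-\|U\|^2/2)$. We claim that
$$\mathbb E\varrho_0^{\pm n}\le e^{n^2b^4}\quad\text{for all integers }n\ge2\text{ with }4nb^2\le1.\tag{12}$$

For the positive power, take independent copies $U_1,U_2,\dots$ of $U$ and set
$$J_i(c):=\mathbb E\exp\Big(\sum_{l<l'\le i}\langle U_l,U_{l'}\rangle+c\,\|U_1+\dots+U_i\|^2\Big).$$
Gaussian integration gives $\mathbb E\varrho_0^n=J_n(0)$. The terms of the exponent that involve $U_i$ are $(1+2c)\langle U_1+\dots+U_{i-1},U_i\rangle+c\|U_i\|^2$. For $0\le c\le1/2$, Hoeffding's lemma therefore gives $J_i(c)\le e^{cb^2}J_{i-1}(c+2b^2)$. Iterating down to $J_0=1$ yields $J_n(0)\le e^{n(n-1)b^4}$.

For the negative power, Jensen's inequality gives $\varrho_0\ge e^{-b^2/2}$. Also $\mathbb E\varrho_0=1$, and
$$\mathbb E(\varrho_0-1)^2=\mathbb Ee^{\langle U_1,U_2\rangle}-1\le e^{b^4/2}-1\le b^4.$$
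A second-order Taylor expansion of $z^{-n}$ at $z=1$ now gives
$$\mathbb E\varrho_0^{-n}\le1+\tfrac{n(n+1)}2e^{(n+2)b^2/2}b^4\le1+\tfrac34e^{1/4}n^2b^4\le e^{n^2b^4}.$$
This proves (12).

Finally, $\varrho(w)=e^{\langle m,w\rangle-\|m\|^2/2}\varrho_0(w-m)$. Shifting $w$ by $m$ and applying Cauchy–Schwarz,
$$\mathbb E\varrho^t=e^{(t-1)\|m\|^2/2}\,\mathbb E\big[e^{(t-1)\langle m,w\rangle}\varrho_0(w)^t\big]\le e^{(t-1)(t-1/2)\|m\|^2}\big(\mathbb E\varrho_0^{2t}\big)^{1/2}.$$
Use $(t-1)(t-1/2)\le q^2$ and (12) with $n=2|t|$. ∎

*Proof of Lemma 1.* Fix $h$ and $\xi$, and write $e_k:=(\hat s_{h,k}-s^\star_{h,k})(y_k;\xi)$. Let $I_k$ be the indicator of $\gamma\sum_{i\ge k}\|e_i\|^2\le\eta^2$. It is determined by $y_K,\dots,y_k$. We compare four laws of the path $(y_K,\dots,y_0)$:

- $\hat Q$ is the law of the sampler (4).
- $Q$ has the same transitions, but starts from $\mathcal N(0,v_KI)$.
- $P$ is the law of the forward process of $\nu_h$.
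- $P'$ starts like $P$. It moves from $y_k$ to $y_{k-1}$ by the exact reverse kernel of $P$ if $I_k=1$, and by (4) otherwise.

Throughout, $q$ is an integer with $2\le q\le2\sqrt D/\eta$, and $t\in\{q,1-q\}$. This range covers Lemma 2 for every $\sigma\ge\eta$.

**Step 1: $\tau_D(Q,\hat Q)\le3\eta$.** Let $a:=1/v_K$. By (5), $qa\le1/2$ and $da^2\le\eta^2$. Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$,
$$\mathbb E_{\hat Q}\Big(\frac{dQ}{d\hat Q}\Big)^t=\Big(\frac{(1+a)^t}{1+ta}\Big)^{d/2}\le e^{dq^2a^2}\le e^{q^2\eta^2}.$$
Apply Lemma 2 with $\sigma=\eta$.

**Step 2: $\tau_D(P',Q)\le6\eta$.** In the forward process, the law of $y_{k-1}$ given $x$ and $y_k$ is Gaussian, with mean $y_k-\varsigma_k\sqrt{\gamma/v_k}\,(y_k-x)$ and covariance $\varsigma_k^2I$. Given $y_k$, consider the normalized increment
$$(y_{k-1}-y_k)/\varsigma_k+\sqrt\gamma\,\hat s_{h,k}(y_k;\xi).$$
Under (4) it is a standard Gaussian $w$. Under the exact reverse kernel it has the law of $w+\sqrt\gamma\,e_k+U$. Here $U=\sqrt{\gamma/v_k}\,(x-\mathbb E[x|y_k])$, with $x$ drawn from its posterior independently of $w$.

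We have $\|U\|\le b_k:=2R\sqrt{\gamma/v_k}$. By (5),
$$8qb_k^2\le4\sqrt D\,v_0\le1,\qquad2\sum_{k\ge1}b_k^4\le\frac{32R^4\gamma^2}{v_0^2}\cdot\frac1{2\gamma}=\eta^2.$$
Let $\varrho_k$ be the ratio of the transition densities of $P'$ and $Q$ at step $k$. It equals $1$ when $I_k=0$. Lemma 3 gives
$$\mathbb E_Q[\varrho_k^t\mid y_K,\dots,y_k]\le e^{q^2\zeta_k},\qquad\zeta_k:=I_k(\gamma\|e_k\|^2+2b_k^4).$$
Successive conditioning shows $\mathbb E_Q[\prod_k\varrho_k^te^{-q^2\zeta_k}\mid y_K]\le1$. By the definition of $I_k$, we have $\sum_k\zeta_k\le2\eta^2$ on every path. Hence $\mathbb E_Q[\prod_k\varrho_k^t\mid y_K]\le e^{2q^2\eta^2}$.

For the initial densities, apply Lemma 3 to $y_K/\sqrt{v_K}$, with $m=\mathbb Ex/\sqrt{v_K}$ and $b=2R/\sqrt{v_K}$. By (5), $8qb^2\le1$ and $\|m\|^2+2b^4\le\eta^2$. Altogether $\mathbb E_Q(dP'/dQ)^t\le e^{3q^2\eta^2}$, and Lemma 2 applies with $\sigma=2\eta$.

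**Step 3: Comparing $P$ and $P'$.** Their densities agree on $\{\mathcal A_h\le\eta^2\}$. So $d_{\rm TV}(P,P')\le P(\mathcal A_h>\eta^2)$, and (3) gives
$$\tau_{D'}(P,P')\le\sqrt{e^{D'}P(\mathcal A_h>\eta^2)}.$$

**Step 4: Projection.** In the forward process $x$ is feasible, so $\|\Pi(y_0)-x\|\le2\|y_0-x\|$. By (5),
$$\frac r{2\sqrt{v_0}}\ge\sqrt d+\sqrt{2D+4\log(1/\eta)}.$$
Thus $\|\Pi(y_0)-x\|>r$ has probability at most $\eta^2e^{-D}$. Let $x':=x$ on this event and $x':=\Pi(y_0)$ otherwise, and let $\nu_h'$ be the law of $x'$. Then $\|x'-x\|\le r$. By (3), $\nu_h'$ is within $\tau_D$-distance $\eta$ of the law of $\Pi(y_0)$ under $P$.

The policy $\pi_h$ is the law of $\Pi(y_0)$ under $\hat Q$. Adding the four bounds and using $\tau_{D'}\le\tau_D$ proves the lemma. ∎

### E. Sample Complexity of D-IMPL

#### 1) A fast rate for the reweighted loss

**Lemma 4 (Excess Loss).** *Under Assumptions 1–3, let $\beta:=\mathcal C_N/N$. With probability at least $1-\delta_{\rm tr}$, for all $h$ and $k$,*
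$$\mathcal L_{h,k}(\hat s_{h,k})\le2\varepsilon_{\mathscr F}+66\beta,\qquad\mathcal L_{h,k}(\hat s_{h,k})-\mathcal L_{h,k}(\tilde s_{h,k})\le9\sqrt{\beta\varepsilon_{\mathscr F}}+64\beta.$$

*Proof.* Fix $h$ and $k$, condition on earlier iterations, and drop the indices. By a union bound, it suffices to prove the claim with failure probability $\delta':=\delta_{\rm tr}/(HK)$. Write $\mathcal C_N=B^2\ell$, where
$$B:=C_{\mathscr F}+\sqrt d+2\sqrt{\log(2N/\delta')},\qquad\ell:=d_{\mathscr F}\log(A_{\mathscr F}N)+\log(2/\delta').$$
Both are at least $1$.

For one training triple, let $W:=e^{-\lambda f(x;\xi)}\le1$ and evaluate all predictors at $(x+\sqrt{v_k}\omega;\xi)$. Set $\|s\|_W^2:=\mathbb E[W\|s\|^2]$, so that $\mathcal L(s)=\|s-s^\star\|_W^2$. Define
$$g_s:=W\big(\|s-\omega\|^2-\|\tilde s-\omega\|^2\big),\qquad\bar g_s:=g_s\,\mathbf 1\{\|\omega\|\le B-C_{\mathscr F}\}.$$
Weighting by $W$ turns $\pi_{h-1}$ into $Z_h\nu_h$, and under $\nu_h$ the predictor $s^\star$ is the conditional mean of $\omega$. Hence $\mathbb Eg_s=\mathcal L(s)-\mathcal L(\tilde s)$.

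*Truncation.* The indicator vanishes with probability at most $(\delta'/(2N))^2$. So with probability at least $1-\delta'/2$ it equals $1$ on all samples. In that case the empirical mean of $\bar g_{\hat s}$ is nonpositive. Since $|g_s|\le4C_{\mathscr F}(C_{\mathscr F}+\|\omega\|)$, Cauchy–Schwarz gives $|\mathbb Eg_s-\mathbb E\bar g_s|\le2B^2/N$.

*Concentration.* We have $|\bar g_s-\bar g_{s'}|\le2BW\|s-s'\|$. In particular, $|\bar g_s|\le4B^2$ and $\mathbb E\bar g_s^2\le4B^2\|s-\tilde s\|_W^2$. Apply Bernstein's inequality to each element of a $1/N$-net. With probability at least $1-\delta'/2$, every $s$ in the net satisfies
$$\mathbb E\bar g_s-\widehat{\mathbb E}\bar g_s\le3\sqrt\beta\,\|s-\tilde s\|_W+6\beta,$$
where $\widehat{\mathbb E}$ is the empirical mean. Passing from the nearest net point to $\hat s$ adds at most $3\sqrt\beta/N+4B/N\le7\beta$. Removing the truncation adds at most $2\beta$. Therefore
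$$\mathcal L(\hat s)-\mathcal L(\tilde s)\le3\sqrt\beta\,\|\hat s-\tilde s\|_W+15\beta\le6\sqrt{\beta\mathcal L(\hat s)}+15\beta,\tag{13}$$
where the last step uses the triangle inequality and $\mathcal L(\tilde s)\le\mathcal L(\hat s)$.

The bound $6\sqrt{\beta\mathcal L(\hat s)}\le\mathcal L(\hat s)/2+18\beta$ gives the first claim. Substituting the first claim into (13) gives the second. ∎

#### 2) The main theorem

*Proof of Theorem 3 and Corollary 1.* Consider any $(\eta,r,D)$-schedule for which (8) holds. Work on the event of Lemma 4, which does not depend on $\xi$.

**Step 1: The estimation error is uniformly small.** Let $\epsilon:=\eta^2/(4T)$. Condition (8) gives $\varepsilon_{\mathscr F}\le\epsilon$ and $\beta\le\epsilon/(324\kappa^2)$. By Assumption 5,
$$\|\hat s_{h,k}-\tilde s_{h,k}\|_\infty^2\le\kappa\big(9\sqrt{\beta\epsilon}+64\beta\big)\le\epsilon.$$

**Step 2: Every update is accurate.** Fix $\xi$. Define $\tilde{\mathcal A}_h$ like $\mathcal A_h$, with $\tilde s_{h,k}$ in place of $\hat s_{h,k}$. On every path, the triangle inequality gives
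$$\mathcal A_h^{1/2}\le\tilde{\mathcal A}_h^{1/2}+\sqrt{T\epsilon}=\tilde{\mathcal A}_h^{1/2}+\eta/2.$$
By Minkowski's inequality and Assumption 4, $(\mathbb E_{h,\xi}\tilde{\mathcal A}_h^j)^{1/j}\le T\varepsilon_{\mathscr F}$. Markov's inequality and (8) then give
$$\mathbb P_{h,\xi}(\mathcal A_h>\eta^2)\le\mathbb P_{h,\xi}(\tilde{\mathcal A}_h>\eta^2/4)\le(4T\varepsilon_{\mathscr F}/\eta^2)^j\le\eta^2e^{-D}.$$
By Lemma 1, every update is $(11\eta,r,D)$-accurate at every $\xi$.

**Step 3: Propagation.** For the parameters of Theorem 3, we have $11H\eta\le S:=\sqrt M/4$ and $D=(\sqrt M+S)^2$. Theorem 1 gives (1). If $\lambda\alpha\le1$ and $H=\lceil13M/(\lambda\alpha)\rceil$, then $\eta^{-2}=O(M/(\lambda\alpha)^2)$. Since $M\le\log(e/(p\delta))$, the stated order of $N$ follows.

For the parameters of Corollary 1, $\lambda GrH^2+44H\eta\sqrt D=\iota$, and Theorem 2 gives the claim. ∎

#### 3) Removing the growth condition

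*Proof of Theorem 4.* We apply Theorem 1 at each $\xi$, with an error level adapted to the quality of the fit there. Work on the event of Lemma 4, and let
$$\bar{\mathcal A}(\xi):=\frac1H\sum_{h=1}^H\mathbb E_{h,\xi}\mathcal A_h,\qquad u(\xi):=\delta+\frac{e^2\bar{\mathcal A}(\xi)}{p\,\eta^4}.$$
Since $Z_h\ge e^{-\lambda\bar f}$, Lemma 4 gives $\mathbb E_\rho\bar{\mathcal A}\le68Te^{\lambda\bar f}\varepsilon^\star$. As $68e^2<510$, we obtain $\mathbb E_\rho u\le2\delta$. It remains to show $\pi_H(L_\alpha(\xi)|\xi)\ge1-u(\xi)$, and we may assume $u=u(\xi)<1$.

Put
$$M':=\log\frac e{\min\{p,u\}}\in[1,M],\qquad S:=\frac1{4\sqrt M},\qquad D':=(\sqrt{M'}+S)^2.$$
Then $S\le\sqrt{M'}/4$ and $D'\le M'+1\le D$. In particular, $e^{D'}\le e^2/(pu)$. Apply Lemma 1 at depth $D'$, followed by Markov's inequality and Cauchy–Schwarz:
$$\sum_h\varepsilon_h\le10H\eta+\frac H\eta\sqrt{\frac{e^2\bar{\mathcal A}(\xi)}{pu}}\le11H\eta=S.$$
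Theorem 1, with $u$ in place of $\delta$, completes the proof. ∎

### F. Proof of Theorem 5: The Lower Bound

**Construction.** Let $\varXi=\{0,1,\dots,n\}$, with $\rho(0)=1-8\delta$ and $\rho(i)=8\delta/n$ for $i\ge1$. Let $\mathcal X(\xi)=[0,1]^d$. Divide this cube into $m$ cells of side $1/b$, with interiors $O_1,\dots,O_m$. The set $\mathcal G$ consists of the objectives
$$f_c(x;0):=0,\qquad f_c(x;i):=\max\big\{0,\;2\alpha-G\operatorname{dist}(x,\mathbb R^d\setminus O_{c_i})\big\},\qquad c\in[m]^n.$$
For $i\ge1$, the function $f_c(\cdot;i)$ is $G$-Lipschitz and equals $2\alpha$ outside $O_{c_i}$. It vanishes on a cube of side $(1-\frac1{2d})/b$, whose volume is at least $1/(2m)$. Thus $p=1/(2m)$ is valid, and $L_\alpha(i)\subseteq O_{c_i}$.

**Part 1.** Draw $c$ uniformly and fix $i\ge1$. Condition on the other coordinates of $c$, the sampled parameters and the learner's internal randomness. Let $N_i$ be the number of occurrences of $i$.

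Consider the hypothetical run in which every query at $i$ returns $2\alpha$. It is independent of $c_i$, and its queries at $i$ enter at most $N_i$ of the open cells. The actual run coincides with it unless $O_{c_i}$ is one of them. Its output gives $O_{c_i}$ expected mass at most $1/m$.

The sample budget is $nm/(64\delta)$, so $\mathbb EN_i\le m/8$. The learner's policy $\pi$ therefore satisfies
$$\mathbb E\,\pi(L_\alpha(i)|i)\le\frac{\mathbb EN_i+1}{m}\le\frac38.$$
Hence the failure mass $F:=1-\mathbb E_{\xi\sim\rho}\pi(L_\alpha(\xi)|\xi)$ has $\mathbb EF\ge5\delta$. Since always $F\le8\delta$, it follows that $\mathbb P(F>2\delta)\ge1/2$. The same inequality then holds for some fixed $c$.

**Part 2.** Let $t:=\sqrt{2\log(2/\varepsilon^\star)}$ and $C_{\mathscr F}:=\sqrt d+t$. For each $g\in\mathcal G$, take the exact level-$k$ predictor of the policy proportional to $e^{-\lambda g}\pi_{h-1}$, and project its values onto $\mathbb B(0,C_{\mathscr F})$. Let $\mathscr F_{h,k}$ consist of these functions. It has at most $m^n$ elements, so we may take $d_{\mathscr F}=n$ and $A_{\mathscr F}=m$.

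The element with $g=f$ is pointwise closest to $s^\star_{h,k}$, so we may take it as $\tilde s_{h,k}$. Recall that $s^\star_{h,k}$ is a conditional mean of a standard Gaussian $\omega$. By Jensen's inequality, for every $\xi$,
$$\mathbb E_{h,\xi}\|\tilde s_{h,k}-s^\star_{h,k}\|^2\le\mathbb E(\|\omega\|-C_{\mathscr F})_+^2\le\int_0^\infty2z\,e^{-(t+z)^2/2}\,dz\le2e^{-t^2/2}=\varepsilon^\star.$$
Since $Z_h\le1$, Assumption 3 holds with $\varepsilon_{\mathscr F}=\varepsilon^\star$. So does Assumption 4 with $j=1$.

Finally, $\lambda\bar f=2$, $H=O(M)$, $R=\sqrt d$, $d\le\log_2m$ and $1/r=32dbH$. Consequently $H$, $1/\eta$, $T$, $\log K$ and $C_{\mathscr F}$ are all polylogarithmic in $1/(p\delta)$. Theorem 4 gives $HN=\frac n{p\delta}\operatorname{polylog}\frac n{p\delta\delta_{\rm tr}}$. ∎
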